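# HORA: A Holonomy-Anchored Recursive Gradient Framework for Riemannian Non-Convex Optimization from Differences Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic recursive gradient estimator behind the SERENA framework combines samples of gradient *differences* with an *anchor*, a sample of the gradient itself. In Euclidean space the anchor is indispensable, because differences cannot see a linear term. We ask whether it is needed on a manifold. On a homogeneous manifold, it is needed exactly when a nonconstant affine function exists. Otherwise, $\mathcal O(\rho^2L^2\varepsilon^{-2}+\rho\Delta L^2\varepsilon^{-3})$ stochastic differences, or Hessian-vector products, give an $\varepsilon$-accurate solution with no assumption on the gradient variance. We determine the geometric constant $\rho$ up to absolute factors. It is $\sqrt d$ for symmetric positive definite (SPD) matrices of unit determinant, $\log d$ for hyperbolic space, $\sqrt r$ for the Grassmannian of $r$-planes, and $d$ for the sphere. On the first two manifolds we prove matching lower bounds for every $d\ge2$. For unit-determinant SPD matrices we also settle the usual first-order model with variance $\sigma^2\ge L^2$, where the minimax complexity is $\Theta(\Delta L\min\{\sigma,L\sqrt d\}\varepsilon^{-3})$. In particular, $\varepsilon^{-3}$ is unavoidable already for $2\times2$ matrices, even with individually smooth samples and bounded gradients.

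## 1. Introduction

Subspace learning and the averaging of covariance matrices lead to stochastic problems on a Riemannian manifold $\mathcal M$ (Absil et al., 2008). We study the online problem

$$\min_{x\in\mathcal M} f(x):=\mathbb E[f(x,\omega)],\tag{1}$$

with $f$ smooth and possibly non-convex. A finite sum is the case where $\omega$ is uniform on a finite set.

Riemannian stochastic gradient descent (Bonnabel, 2013) is slowed by its noise. This led to variance reduced methods of SVRG type (Zhang et al., 2016), of SARAH type (Kasai et al., 2018; Zhou et al., 2021), and with recursive momentum (Han & Gao, 2021). The best of these use $\mathcal O(\varepsilon^{-3})$ samples. Liu et al. (2025) express all three families through one stochastic recursive gradient estimator (SRGE), the basis of their SERENA framework. SRGE separates two kinds of information. Differences move the estimate from one iterate to the next, and an anchor keeps it from drifting.

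The $\mathcal O(\varepsilon^{-3})$ guarantees assume an anchor of bounded variance. In Euclidean space, weakening this assumption worsens the rate, whether through heavy tails (Fradin et al., 2025) or growing variance (Fazla et al., 2026). Hessian-based variance reduction (Arjevani et al., 2020) replaces the differences but keeps the anchor. Moreover, Riemannian rates are called optimal by comparison with the Euclidean lower bound of Arjevani et al. (2023). That construction needs dimension polynomial in $1/\varepsilon$, so it does not apply to a fixed manifold.

Two lines of geometric work are closest to ours. Criscitiello & Boumal (2023, Appendix H), with a proof due to Petrunin, use parallel transport around a loop to show that a function on hyperbolic space with Lipschitz gradient is itself Lipschitz. Our loops build on that idea. Their argument bounds a norm and may choose its loop after seeing the gradient, whereas an estimator must recover an unknown vector. Separately, Hamilton & Moitra (2021) use hyperbolic volume growth to prove lower bounds for geodesically convex problems. Later work sharpened this for exact oracles (Criscitiello & Boumal, 2022; 2023; Criscitiello, 2026; Wu et al., 2026). Those results do not give an $\varepsilon^{-3}$ bound for stochastic stationarity.

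The R-SRVRG estimator of Liu et al. carries the anchor to the current point along two routes, directly and through the iterates. Together the routes form a loop, so on a curved manifold an error in the anchor makes them disagree. This suggests our question: *"Can the geometry supply the anchor, so that differences alone suffice, and at what cost?"* Our contributions are the following.

- We characterize the homogeneous manifolds on which differences suffice (Theorem 4.2).
- We build unbiased gradient estimates from a single difference and insert them in SRGE. The resulting HOlonomy-anchored Recursive grAdient framework (HORA) attains $\mathcal O(\varepsilon^{-3})$ without gradient samples, and without assuming bounded variance or bounded gradients.
- We find the order of the geometric constant on four families of manifolds, and the minimax complexity on SPD and hyperbolic spaces (Table 1).
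- We determine the minimax first-order complexity on unit-determinant SPD matrices of every size, for $\sigma\ge L$ (Theorem 5.3). To our knowledge, this is the first $\varepsilon^{-3}$ lower bound for (1) on a fixed curved manifold.

## 2. Preliminaries

Throughout, $\mathcal M$ is complete and connected. It is *homogeneous* if its isometries act transitively. A function is *affine* if its Hessian vanishes. For $\xi\in\mathrm T_x\mathcal M$, let $P_{x,\xi}$ be parallel transport along $t\mapsto\mathrm{Exp}_x(t\xi)$, $0\le t\le1$. The *gradient difference* of $h$ is

$$D_h(x,\xi):=P_{x,\xi}^{-1}\operatorname{grad}h(\mathrm{Exp}_x\xi)-\operatorname{grad}h(x).$$

We treat four families, all with $d\ge2$:

- $\mathcal S_1^d$ is the set of unit-determinant matrices in the SPD cone $\mathcal S_{++}^d$. Both carry the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$.
- $\mathbb H^d$ is hyperbolic space of curvature $-1$.
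- $\mathbb S^d$ is the unit sphere in $\mathbb R^{d+1}$.
- $\mathrm{Gr}(r,d)$ is the Grassmannian with the Frobenius metric on horizontal vectors, where $1\le r\le d/2$ and $d\ge3$.

These metrics fix the unit of length, which makes $\sigma$, $L$ and $\varepsilon$ comparable.

**Definition 2.1.** (Accuracy and complexity) A random output $\hat x$ is *$\varepsilon$-accurate* if $\mathbb E\|\operatorname{grad}f(\hat x)\|\le\varepsilon$. The *complexity* of an oracle model is the least $N$ such that some randomized algorithm, making at most $N$ calls, is $\varepsilon$-accurate on every instance.

### 2.1. Assumptions

**Assumption 2.2.** The objective is $C^2$, satisfies $\|\operatorname{Hess}f\|\le L$ on $\mathcal M$, and has $f(x_0)-\inf f\le\Delta$.

**Assumption 2.3.** One of the following oracles is available.

1. *Difference oracle.* On input $(x,\xi)$ it returns a fresh sample $w(x,\xi)$ with mean $D_f(x,\xi)$ and $\mathbb E\|w(x,\xi)\|^2\le L^2\|\xi\|^2$.
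2. *Hessian oracle.* On input $x$ it returns a fresh symmetric operator $\hat H(x)$ with mean $\operatorname{Hess}f(x)$ and $\mathbb E\|\hat H(x)\|^2\le L^2$.
3. *Incremental first-order oracle (IFO).* The algorithm names a point and a sample, new or previously used, and receives $f(x,\omega)$ and $\operatorname{grad}f(x,\omega)$. The samples are $C^2$ and satisfy $\mathbb E\|D_{f(\cdot,\omega)}(x,\xi)\|^2\le L^2\|\xi\|^2$. Their gradients are unbiased with variance at most $\sigma^2$, where $\sigma=\infty$ is allowed.

Write $N_{\rm D}$, $N_{\rm H}$ and $N_{\rm IFO}$ for the three complexities. Two IFO calls produce a difference sample. So does the single Hessian-vector product $P_{x,t\xi}^{-1}\hat H(\mathrm{Exp}_xt\xi)P_{x,t\xi}\xi$, with $t$ uniform on $[0,1]$. Hence

$$N_{\rm H}\le N_{\rm D},\qquad N_{\rm IFO}\le2N_{\rm D}.\tag{2}$$

*Notations.* Norms of linear maps are operator norms. The letters $c,C$ and the symbols $\mathcal O,\Omega,\Theta$ refer to positive absolute constants. In particular, they hide no dependence on $d$ or $r$.

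## 3. Holonomy Gradient Estimator

With $x_{k+1}=\mathrm{Exp}_{x_k}\xi_k$, SRGE reads

$$v_{k+1}=(1-\beta)P_{x_k,\xi_k}\big(v_k+w(x_k,\xi_k)\big)+\beta\,u(x_{k+1}),\tag{3}$$

where $u$ is the anchor. We want to build $u$ out of $w$.

Consider a closed geodesic polygon $y_0=x$, $y_{i+1}=\mathrm{Exp}_{y_i}\xi_i$, $y_m=x$. Let $E_i$ be parallel transport along its first $i$ sides, so that $\Gamma=E_m$ is its holonomy. Transported differences telescope:

$$\sum_{i=0}^{m-1}E_i^{-1}D_h(y_i,\xi_i)=(\Gamma^{-1}-I)\operatorname{grad}h(x).\tag{4}$$

In Euclidean space the right side is zero. Suppose instead that a random polygon of length $\Lambda$ has $\mathbb E\Gamma^{-1}=\kappa I$ with $\kappa<1$. Choose side $i$ with probability $\|\xi_i\|/\Lambda$ and set

$$u(x)=-\frac{\Lambda}{(1-\kappa)\|\xi_i\|}\,E_i^{-1}w(y_i,\xi_i).\tag{5}$$

By (4), $\mathbb Eu(x)=\operatorname{grad}f(x)$. Also $\mathbb E\|u(x)\|^2\le\Lambda^2L^2/(1-\kappa)^2$.

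The task is therefore to find short loops that move a constant fraction of all tangent directions. Appendix A gives such loops on $\mathcal S_1^d$ and $\mathrm{Gr}(r,d)$. On $\mathbb H^d$ and $\mathbb S^d$ a triangle rotates only two directions, and we use an integral identity instead.

## 4. Holonomy-Anchored Recursive Gradient Framework for Riemannian Non-convex Optimization

We first isolate the geometric quantity that controls estimators such as (5), and then state the algorithm.

### 4.1. Anchor Radius

**Definition 4.1.** A *reconstruction rule of weight $\rho$* at $x$ is a random triple $(y,\xi,A)$, with $\xi\in\mathrm T_y\mathcal M$ and $A:\mathrm T_y\mathcal M\to\mathrm T_x\mathcal M$ linear, such that

$$\|A\|\,\|\xi\|\le\rho\quad\text{and}\quad\mathbb E[A\,D_h(y,\xi)]=\operatorname{grad}h(x)\ \text{ for all }h\in C^2(\mathcal M).$$

The *anchor radius* $\rho(\mathcal M)$ is the infimum of the weights available at every point.

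By importance sampling, any identity $\operatorname{grad}h(x)=\int A_sD_h(y_s,\xi_s)\,d\mu(s)$ gives a rule of weight $\int\|A_s\|\|\xi_s\|\,d\mu(s)$. On a homogeneous manifold, isometries carry a rule at one point to every other point. Subdividing a geodesic does not increase the weight, so the queried differences can be as short as desired.

**Theorem 4.2.** *Let $\mathcal M$ be homogeneous. If it has no nonconstant affine function, then $\rho(\mathcal M)<\infty$. If it has one, then $\rho(\mathcal M)=\infty$, and $N_{\rm D}=N_{\rm H}=\infty$ for all $\varepsilon<\sqrt{2L\Delta}$.*

The first case includes every compact homogeneous manifold, such as the connected Stiefel manifolds. The second includes $\mathbb R^d$ and the full cone $\mathcal S^d_{++}$, where $\log\det$ is affine.

**Lemma 4.3.** *There are explicit rules of weight $16\sqrt d$ on $\mathcal S_1^d$, $7(1+\log d)$ on $\mathbb H^d$, $5\sqrt r$ on $\mathrm{Gr}(r,d)$, and $\pi d/2$ on $\mathbb S^d$.*

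*Remark 4.4.* Apply a rule of weight $\rho$ to each IFO sample and use Jensen's inequality. This gives

$$\mathbb E\|\operatorname{grad}f(x,\omega)\|^2\le\rho^2L^2.\tag{6}$$

On these manifolds, bounded variance is thus a consequence of mean-square smoothness.

### 4.2. Holonomy-Anchored Recursive Gradient Methods

---
**Algorithm 1** HORA

**Input:** step size $\eta$, weight $\beta$, batch size $b$, horizon $K$, point $x_0$, anchor routine $u$.

1. Let $v_0$ be the average of $b$ independent calls $u(x_0)$.
2. For $k=0,\dots,K-1$, set $\xi_k=-\eta v_k$ and $x_{k+1}=\mathrm{Exp}_{x_k}\xi_k$. Compute $v_{k+1}$ by (3), with independent calls to $w$ and $u$.

**Output:** $x_\zeta$, with $\zeta$ uniform on $\{0,\dots,K-1\}$.

---

We use three anchor routines. The first two call only the difference oracle.

- **Moving anchor.** Draw $(y,\xi,A)$ from a rule at $x$ and return $u(x)=A\,w(y,\xi)$.
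- **Fixed anchor.** Once, average $\lceil8\rho^2L^2/\varepsilon^2\rceil$ moving-anchor samples at $x_0$ to obtain $\tilde g$. Afterwards return $u(x)=P_{x_0,\xi}(\tilde g+w(x_0,\xi))$, where $\xi$ generates a shortest geodesic from $x_0$ to $x$. This is one epoch of R-SRVRG with a reconstructed snapshot gradient.
- **Sampled anchor.** Return $u(x)=\operatorname{grad}f(x,\omega)$. This is R-Hybrid-SGD (Liu et al., 2025).

## 5. Convergence Analysis for HORA

One bound covers all three routines. It is the standard recursive momentum estimate (Cutkosky & Orabona, 2019; Tran-Dinh et al., 2022), with the anchor's bias tracked separately. The proofs for this section are in Appendix B.

**Theorem 5.1.** *Let Assumption 2.2 hold and let a difference oracle be available. Suppose that for every $x$, $u(x)$ has variance at most $\varsigma^2$ and $\|\mathbb Eu(x)-\operatorname{grad}f(x)\|\le B$. If $0<\beta\le1$ and $\eta=\sqrt\beta/(2L)$, then*

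$$\mathbb E\|\operatorname{grad}f(x_\zeta)\|^2\le\frac{2\Delta}{\eta K}+\frac{2\varsigma^2}{b\beta K}+2\beta\varsigma^2+2B^2.$$

**Corollary 5.2.** *Suppose that rules of weight $\rho$ are given at all points. Put $\bar\rho=\min\{\rho,\operatorname{diam}\mathcal M\}$. For $\varepsilon\le\bar\rho L$,*

$$N_{\rm D}=\mathcal O\big(\rho^2L^2\varepsilon^{-2}+\bar\rho\,\Delta L^2\varepsilon^{-3}\big).$$

*For $\varepsilon\le\varsigma:=\min\{\sigma,\rho L\}$, we also have $N_{\rm IFO}=\mathcal O(\varsigma^2\varepsilon^{-2}+\Delta L\varsigma\varepsilon^{-3})$. With $\varsigma=\sigma$, this last bound holds on every $\mathcal M$.*

*Table 1.* Anchor radius and complexity when only differences, or only Hessians, are available. The parameter ranges are given in the theorems.

| Manifold | $\rho(\mathcal M)$ | Upper bound | Lower bound |
|---|---|---|---|
| $\mathbb R^d$, $\mathcal S^d_{++}$ | $\infty$ | none | $\infty$ |
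| $\mathcal S_1^d$ | $\Theta(\sqrt d)$ | $\mathcal O(\sqrt d\,\Delta L^2\varepsilon^{-3})$ | matching |
| $\mathbb H^d$ | $\Theta(\log d)$ | $\mathcal O(\Delta L^2\varepsilon^{-3}\log d)$ | matching |
| $\mathrm{Gr}(r,d)$ | $\Theta(\sqrt r)$ | $\mathcal O(rL^2\varepsilon^{-2}+\sqrt r\,\Delta L^2\varepsilon^{-3})$ | $\Omega(rL^2\varepsilon^{-2})$ |
| $\mathbb S^d$ | $\Theta(d)$ | $\mathcal O(d^2L^2\varepsilon^{-2}+\Delta L^2\varepsilon^{-3})$ | $\Omega(d^2L^2\varepsilon^{-2})$ |

### 5.1. Complexity on the SPD Manifold

**Theorem 5.3.** *Let $d\ge2$, $\sigma\in[L,\infty]$ and $\bar\sigma=\min\{\sigma,L\sqrt d\}$. Suppose that $\varepsilon\le c\bar\sigma$ and $\Delta\ge C\varepsilon\bar\sigma/L$. On $\mathcal S_1^d$,*

$$N_{\rm IFO}=\Theta(\Delta L\bar\sigma\varepsilon^{-3}).$$

*The lower bound also holds on $\mathcal S^d_{++}$. It holds even if each call also returns the sample Hessian, and every sample satisfies $\|\operatorname{Hess}f(\cdot,\omega)\|\le L$ and $\|\operatorname{grad}f(\cdot,\omega)\|\le\bar\sigma$ everywhere.*

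**Corollary 5.4.** *If $\varepsilon\le cL\sqrt d$ and $\Delta\ge C\varepsilon\sqrt d$, then $N_{\rm D}$ and $N_{\rm H}$ on $\mathcal S_1^d$ are both $\Theta(\sqrt d\,\Delta L^2\varepsilon^{-3})$.*

*Remark 5.5.* On $\mathcal S_1^d$, R-Hybrid-SGD is therefore minimax optimal for each matrix size. Once $\sigma\ge L\sqrt d$, values and gradients offer no advantage over differences. In the hard instance, the minimizer lies at distance of order $\Delta/\varepsilon$ from $x_0$. Exponential volume growth plays the role that high dimension plays in Euclidean lower bounds.

### 5.2. Complexity on Hyperbolic Space

**Theorem 5.6.** *Let $d\ge2$, $\varepsilon\le cL$ and $\Delta\ge C\varepsilon\log d$. On $\mathbb H^d$, both $N_{\rm D}$ and $N_{\rm H}$ are $\Theta(\Delta L^2\varepsilon^{-3}\log d)$.*

*Remark 5.7.* Petrunin's argument bounds the gradient norm by an absolute multiple of $L$. The factor $\log d$ is the additional price of recovering its direction.

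### 5.3. Complexity on Other Riemannian Manifolds

**Theorem 5.8.** *On $\mathrm{Gr}(r,d)$, if $\varepsilon\le L\sqrt r/12$ and $\Delta\ge6\varepsilon\sqrt r$, then $N_{\rm H}\ge rL^2/(288\varepsilon^2)$. On $\mathbb S^d$, if $\varepsilon\le L/85$ and $\Delta\ge120\varepsilon$, then $N_{\rm H}\ge d^2L^2/(72\varepsilon^2)$.*

**Corollary 5.9.** *All four weights in Lemma 4.3 are optimal up to absolute constants.*

*Remark 5.10.* On $\mathbb S^d$ the initial gap never exceeds $\pi^2L/2$. The fixed anchor is therefore minimax optimal there when $d^2\ge L/\varepsilon$. The manifold $\mathrm{Gr}(1,d+1)$ is locally isometric to $\mathbb S^d$, yet its anchor radius is $\Theta(1)$. So the radius depends on topology as well as curvature.

## 6. Conclusion

On a homogeneous manifold with no nonconstant affine function, the anchor in SRGE can be built from differences. Its cost is governed by the anchor radius, whose order we determined on four families. The resulting complexity is minimax optimal on $\mathcal S_1^d$ and $\mathbb H^d$ in every dimension.

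The results are theoretical. They use exact exponential maps, exact parallel transport, and global smoothness. On the two compact families we have shown only the $\varepsilon^{-2}$ terms to be necessary. We have not determined the IFO complexity on $\mathcal S_1^d$ for $\sigma\ll L$.

## References

Absil, P.-A., Mahony, R., and Sepulchre, R. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A., and Sridharan, K. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Autom. Control*, 2013.

Criscitiello, C. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

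Criscitiello, C. and Boumal, N. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

Criscitiello, C. and Boumal, N. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023. arXiv:2306.02959.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Edelman, A., Arias, T., and Smith, S. The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.*, 1998.

Fazla, A., Kaya, E., Upadhyay, A., and Hashemi, A. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

Fradin, A., Sadiev, A., Condat, L., and Richtárik, P. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.

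Hamilton, L. and Moitra, A. A no-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.

Han, A. and Gao, J. Riemannian stochastic recursive momentum method for non-convex optimization. *IJCAI*, 2021.

Kasai, H., Sato, H., and Mishra, B. Riemannian stochastic recursive gradient algorithm. *ICML*, 2018.

Liu, Y., Chen, M., Ji, C., Zhang, H., and Wang, R. SERENA: A unified stochastic recursive variance reduced gradient framework for Riemannian non-convex optimization. *ICML*, 2025.

Sra, S. and Hosseini, R. Conic geometric optimization on the manifold of positive definite matrices. *SIAM J. Optim.*, 2015.

Tran-Dinh, Q., Pham, N., Phan, D., and Nguyen, L. A hybrid stochastic optimization framework for composite nonconvex optimization. *Math. Program.*, 2022.

Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

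Zhang, H., Reddi, S., and Sra, S. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. *NeurIPS*, 2016.

Zhou, P., Yuan, X.-T., Yan, S., and Feng, J. Faster first-order methods for stochastic non-convex optimization on Riemannian manifolds. *IEEE TPAMI*, 2021.

# A. Specific Estimators

The following constructions prove Lemma 4.3.

## A.1. SPD Manifold

Parallel transport from $X$ to $Y$ is $V\mapsto EVE^\top$ with $E=(YX^{-1})^{1/2}$ (Sra & Hosseini, 2015). The surface $\mathcal S_1^2$ is $\mathbb H^2$ with its metric doubled. In it, fix an equilateral triangle with a vertex at $I$ and angles $\pi/6$. Its perimeter is $3\sqrt2\operatorname{arcosh}(3+2\sqrt3)<11$.

The holonomy of this triangle is $V\mapsto O_2VO_2^\top$, where $O_2$ is a rotation by some angle $\varphi$. This map turns the tangent plane by $2\varphi$, which is $\pm\pi/2$ modulo $2\pi$ by Gauss–Bonnet. Hence $|\operatorname{tr}O_2|=\sqrt2$ and $\operatorname{tr}O_2^2=0$.

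Let $m=\lfloor d/2\rfloor$ and let $U$ be Haar distributed on $O(d)$. Map the triangle into $\mathcal S_1^d$ by $Y\mapsto U\operatorname{diag}(Y,\dots,Y)U^\top$, appending a diagonal entry $1$ if $d$ is odd. The image is a geodesic triangle of length at most $11\sqrt m$. Its holonomy is $\Gamma V=OVO^\top$, where $O$ is the image of $O_2$ under the same formula.

Since $O$ and $O^{-1}$ have the same law, $\mathbb E\Gamma^{-1}$ is symmetric. It commutes with the irreducible action of $O(d)$ on traceless symmetric matrices, so it equals $\kappa I$. Taking traces,

$$\kappa=\frac{(\operatorname{tr}O)^2+\operatorname{tr}O^2-2}{d^2+d-2}\le\begin{cases}(2m^2-2)/(4m^2+2m-2),&d=2m,\\[2pt](2m^2+2\sqrt2\,m)/(4m^2+6m),&d=2m+1.\end{cases}$$

Thus $\kappa\le1/2$, and (5) has weight at most $22\sqrt m\le16\sqrt d$.

## A.2. Grassmann Manifold

Complete a basis $U$ of the subspace to an orthogonal matrix $[U,W]$, and write tangent vectors as $WZ$. Put

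$$[U(t),W(t)]=[U,W]\exp\left(t\begin{pmatrix}0&-Z_0^\top\\Z_0&0\end{pmatrix}\right).$$

Then $U(t)$ represents a geodesic, and $W(t)Z$ is parallel along it (Edelman et al., 1998).

Let $m=\lceil r/2\rceil$ and $Z_0=EF^\top$, where $E\in\mathbb R^{(d-r)\times m}$ and $F\in\mathbb R^{r\times m}$ are independent uniformly random matrices with orthonormal columns. At $t=\pi$ the exponential equals $\operatorname{diag}(I-2FF^\top,I-2EE^\top)$. So the geodesic closes after length $\pi\sqrt m$. In the original basis,

$$\Gamma Z=(I-2EE^\top)Z(I-2FF^\top),\qquad\kappa=\Big(1-\frac{2m}{d-r}\Big)\Big(1-\frac{2m}r\Big).$$

We have $\kappa\le0$ for $r=1$ and $|\kappa|\le1/3$ for $r\ge2$. The weight is at most $\frac32\pi\sqrt m\le5\sqrt r$.

## A.3. Hyperbolic Space and the Sphere

Let $\operatorname{sn}=\sinh$ on $\mathbb H^d$ and $\operatorname{sn}=\sin$ on $\mathbb S^d$. Let $\theta$ be a uniform unit vector in $\mathrm T_x\mathcal M$, and put $\Pi=I-\theta\theta^\top$. Write

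$$g=\operatorname{grad}h(x),\qquad V(s)=g+D_h(x,s\theta),\qquad F(s,\theta)=h(\mathrm{Exp}_xs\theta).$$

The Jacobi field formula gives $\partial_sF=\langle V(s),\theta\rangle$ and $\nabla_\theta F=\operatorname{sn}(s)\Pi V(s)$.

We integrate by parts, in the spirit of Flaxman et al. (2005). The coordinates of $\theta$ are eigenfunctions of the spherical Laplacian with eigenvalue $-(d-1)$, so $\mathbb E\nabla_\theta F=(d-1)\mathbb E[\theta F]$. Since $\mathbb E[\theta F(0,\theta)]=0$,

$$\operatorname{sn}(R)\,\mathbb E[\Pi V(R)]=(d-1)\int_0^R\mathbb E[\theta\theta^\top V(s)]\,ds.$$

Using $\mathbb E\theta\theta^\top=I/d$ and solving for $g$,

$$g=\frac d{\operatorname{sn}R-R}\;\mathbb E\Big[\int_0^R\theta\theta^\top D_h(x,s\theta)\,ds-\frac{\operatorname{sn}R}{d-1}\,\Pi D_h(x,R\theta)\Big].$$

This gives a rule of weight

$$\frac d{|\operatorname{sn}R-R|}\Big(\frac{R^2}2+\frac{R\,|\operatorname{sn}R|}{d-1}\Big).$$

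On the sphere, $R=\pi$ gives $\pi d/2$. On $\mathbb H^d$, take $R=2+2\log d\le2d$. Then $\sinh R\ge3d^2$, so $\sinh R-R\ge\frac23\sinh R\ge2d^2$. The weight is at most $R/2+3R=7(1+\log d)$. ∎

# B. Missing Proofs

## B.1. Useful Lemmas

Our hard functions lead along a hidden path in a tree embedded in $\mathbb H^d$. The tree picture is that of Hamilton & Moitra (2021). Revealing the links of a chain with small probability is the device of Arjevani et al. (2023).

We use the half-space model $x=(z,y)\in\mathbb R^{d-1}\times(0,\infty)$ with metric $|dx|^2/y^2$, where $|\cdot|$ is the Euclidean norm. We call $y$ the height, identify $a\in\mathbb R^{d-1}$ with $(a,0)$, and put $o=(0,1)$. Define

$$[h]_x=\|\operatorname{grad}h(x)\|+\|\operatorname{Hess}h(x)\|.$$

The Christoffel symbols give $[h]\le4y|\partial h|+y^2|\partial^2h|$. Hence, for $z_0\in\mathbb R^{d-1}$ and $\varrho>0$,

$$[\log(|x-z_0|^2+\varrho^2)]\le10\min\{1,y/\varrho\}.\tag{7}$$

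For a unit vector $a\in\mathbb R^{d-1}$ let

$$q=\frac{|x|^2+1}{2y},\qquad s=\frac{\langle z,a\rangle}y,\qquad t=\frac sq,\qquad\alpha=\frac{|\langle z,a\rangle|}{|z|},$$

with $\alpha=0$ when $z=0$. Then $q\ge1$ and $|t|\le\min\{\alpha,2/|x|\}$. The functions $q$ and $s$ are linear coordinates of the hyperboloid model, so

$$\operatorname{Hess}q=qI,\qquad\operatorname{Hess}s=sI,$$

$$\|\operatorname{grad}q\|^2=q^2-1,\qquad\|\operatorname{grad}s\|^2=1+s^2,\qquad\langle\operatorname{grad}q,\operatorname{grad}s\rangle=qs.$$

Differentiating $s=tq$ twice gives

$$[t]\le3(1/q+2|t|).\tag{8}$$

**One link.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For absolute constants $\delta\le1/4$ and $Q_0\ge6$, chosen below, set

$$Q=Q_0d^{1/4},\qquad\lambda=\frac1{4Q^2},\qquad\tau=\sqrt{1-\lambda^2},\qquad R=\log\frac Q2,$$

$$\psi(s)=\int_0^s\chi(|s'|/\delta)\,ds',\qquad\Xi=\chi\Big(\frac{2\log q}R\Big).$$

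The potentials before and after the link are

$$\ell=\log(2q),\qquad\ell^a=\log\frac{|x-\tau a|^2+\lambda^2}y=\ell+\log(1-\tau t).$$

The link itself is

$$\phi^a=\chi(|x|/Q)\log(1-\tau t)-\gamma,\qquad\gamma=\Xi\cdot\Big(2\psi(s)+\log\big(1-\tau\psi(s)/q\big)\Big).$$

The first term moves the minimizer of $\ell$ toward $a$. The correction $\gamma$ spreads the Hessian's dependence on $a$ over a distance of order $\log d$.

Define the sets

$$\mathcal B=\{|x|\le2Q\},\qquad\mathcal B^a=\{|x-\tau a|\le2Q\lambda\},\qquad\mathcal U=\{|x|<Q,\ y<1/Q\}.$$

Then $\mathcal B^a\subset\mathcal U\subset\mathcal B$ and $\mathcal B^a\cap\mathcal B^{-a}=\emptyset$.

**Lemma B.1.** *For small enough $\delta$ and large enough $Q_0$, the following hold.*

1. *The link $\phi^a$ is smooth, is supported in $\mathcal B$, and satisfies $[\phi^a]\le C$. On $\mathcal U$ we have $\ell+\phi^a=\ell^a$ and $[\phi^a]\le20y/\lambda$.*
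2. *Outside $\mathcal B^a$ we have $\|\operatorname{grad}(\ell+\phi^a)\|\ge1/2$. Also $\phi^a(o)=0$, and $\ell+\phi^a\ge\log\lambda-C$ everywhere.*
3. *We have $\|\operatorname{Hess}\phi^a\|\le C\vartheta$, where $\vartheta=\min\{1,1/R+Q\alpha\}$. For fixed $x$ and uniform $a$, $\mathbb E\vartheta^2\le C/\log^2d$.*

*Proof.* The formulas above give $[\ell]\le2$, $[1/q]\le C$, $[\Xi]\le C/R$ and $[\chi(|x|/Q)]\le C$. On the support of $\Xi$ we have $q\le Q/2$, hence $|x|<Q$ and $y>1/Q$.

(1) We have $|\psi|\le2\delta$, and $\psi'(s)=0$ for $|s|\ge2\delta$. So $|\gamma|\le C\delta$ and $[\gamma]\le C/\delta$. For $|x|\le Q$ the first term of $\phi^a$ equals $\ell^a-\ell$, and (7) applies to it. On $\mathcal U$ we have $\gamma=0$. For $|x|\ge Q$ we have $q\ge Q/2$ and $|t|\le2/Q$, so (8) gives $[\phi^a]\le C/Q$.

(2) For $|x|\ge Q$, the gradient norm is at least $\sqrt{1-4/Q^2}-C/Q$. This exceeds $1/2$ for large $Q_0$.

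Now let $|x|<Q$ and $x\notin\mathcal B^a$, so that $\ell+\phi^a=\ell^a-\gamma$. Write $\ell^a=\log(2\lambda q^a)$, where $q^a$ is the hyperbolic cosine of the distance to $(\tau a,\lambda)$. Then $q^a\ge|x-\tau a|/(2\lambda)\ge Q$, so

$$1-Q^{-2}\le\|\operatorname{grad}\ell^a\|^2\le1.$$

Next, $\operatorname{grad}\gamma=\nu\operatorname{grad}s+e$, where $\|e\|\le C\delta$ and

$$\nu=\Xi\,\psi'(s)\Big(2-\frac\tau{q-\tau\psi(s)}\Big)\in[0,2].$$

The factor $\nu$ vanishes unless $|s|\le2\delta$. Moreover,

$$\langle\operatorname{grad}\ell^a,\operatorname{grad}s\rangle=s-\frac\tau{q-\tau s}\le s.$$

Therefore

$$\|\operatorname{grad}(\ell^a-\gamma)\|\ge\langle\operatorname{grad}\ell^a,\operatorname{grad}(\ell^a-\gamma)\rangle\ge1-Q^{-2}-C\delta.$$

The constants $C$ used so far in this proof do not depend on $\delta$ or $Q_0$. We now fix $\delta$ and $Q_0$ so that both lower bounds are at least $1/2$.

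The claims on values follow from $s(o)=0$, $\ell\ge\log2$, $\ell^a\ge\log(2\lambda)$ and $|\gamma|\le C$.

(3) By part 1 we may assume $Q\alpha\le\delta$. If $x$ is in the support of $\Xi$, then $|s|\le q\alpha\le\delta/2$, so $\psi(s)=s$ nearby. Otherwise $\Xi$ vanishes nearby. In both cases, near $x$,

$$\phi^a=\big(\chi(|x|/Q)-\Xi\big)\log(1-\tau t)-2\Xi s.$$

The first term vanishes where $q<e^{R/2}$. By (8), its Hessian has norm at most $C(e^{-R/2}+\alpha)$. The Hessian of the second term has norm at most $C(Q\alpha+1/R)$. This proves the pointwise bound. The bound on $\mathbb E\vartheta^2$ follows from $\mathbb E\alpha^2\le1/(d-1)$, $R\ge\frac14\log d$ and $Q^2=Q_0^2\sqrt d$. ∎

**A chain of links.** For a string $\mathbf v=(a_1,\dots,a_j)$ of unit vectors, define the isometry

$$\iota_{\mathbf v}(x)=\lambda^{-j}\Big(x-\tau\sum_{i\le j}\lambda^{i-1}a_i\Big).$$

Put $\mathcal B_{\mathbf v}=\iota_{\mathbf v}^{-1}(\mathcal B)$ and $\phi_{\mathbf va}=\phi^a\circ\iota_{\mathbf v}$. Then $\mathcal B_{\mathbf va}=\iota_{\mathbf v}^{-1}(\mathcal B^a)\subset\mathcal B_{\mathbf v}$.

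Given a hidden string $\mathbf a=(a_1,\dots,a_T)$, write $\iota_j$, $\mathcal B_j$ and $\phi_j$ for the objects indexed by its prefix of length $j$. Thus $\phi_j$ is supported in $\mathcal B_{j-1}$. Set

$$h_{\mathbf a}=\ell+\sum_{j=1}^T\phi_j.$$

**Lemma B.2.** *The chain has the following properties.*

1. *Outside $\mathcal B_T$ we have $\|\operatorname{grad}h_{\mathbf a}\|\ge1/2$. Also $h_{\mathbf a}(o)-\inf h_{\mathbf a}\le CT\log d$.*
2. *Let $x\in\mathcal B_{\mathbf v}$, where $\mathbf v$ has length $J$, and let $\mathbf v'$ be its prefix of length $j$. Then $[\phi_{\mathbf v'a}]_x\le C2^{j-J}$ for every unit vector $a$.*
3. *Let the $a_i$ be independent and uniform. For fixed $x$ and $i\ge j$, $\mathbb P(x\in\mathcal B_i\mid a_1,\dots,a_j)\le2^{j-i}\mathbb 1\{x\in\mathcal B_j\}$.*

*Proof.* (1) By Lemma B.1(1) and induction, $\ell+\phi_1+\dots+\phi_j=\ell\circ\iota_j+j\log\lambda$ near $\mathcal B_j$. Let $j\ge1$ be the least index with $x\notin\mathcal B_j$. Near $x$,

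$$h_{\mathbf a}=(\ell+\phi^{a_j})\circ\iota_{j-1}+(j-1)\log\lambda.$$

Lemma B.1(2) now gives the gradient bound, $h_{\mathbf a}(o)=\log2$, and $h_{\mathbf a}\ge T\log\lambda-C$ outside $\mathcal B_T$. Inside $\mathcal B_T$ we have $h_{\mathbf a}\ge T\log\lambda$. Finally, $\log(1/\lambda)\le C\log d$.

(2) For $j\ge J-1$, use $[\phi^a]\le C$. Otherwise $\iota_{\mathbf v'}(x)$ lies in $\mathcal U$ and has height at most $2Q\lambda^{J-j}$. Lemma B.1(1) gives the bound $40Q\lambda^{J-j-1}\le40\cdot4^{j+1-J}$.

(3) The sets $\mathcal B^a$ and $\mathcal B^{-a}$ are disjoint subsets of $\mathcal B$. So each further level retains $x$ with conditional probability at most $1/2$. ∎

**Two oracles.** Fix $0<p\le1/2$.

*The sign oracle* is defined for $d=2$, where $a_i=\pm1$. A sample consists of independent signs $\omega_{\mathbf v}$, one for each nonempty string of length at most $T$. The mean of $\omega_{\mathbf v}$ is $p$ if $\mathbf v$ is a prefix of $\mathbf a$, and $0$ otherwise. The sample function is

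$$h(\cdot,\omega)=p\ell+\sum_{\mathbf v}\omega_{\mathbf v}\phi_{\mathbf v},\qquad\mathbb Eh(\cdot,\omega)=p\,h_{\mathbf a}.$$

A call names a sample and a point $x$. It reveals that sample's signs $\omega_{\mathbf va}$ for all $\mathbf v$ with $x\in\mathcal B_{\mathbf v}$, and these determine $h(\cdot,\omega)$ near $x$. The sets $\mathcal B_{\mathbf v}$ of a given level are disjoint, so those containing $x$ form a chain. Lemma B.2(2) then gives an absolute constant $C_1$ with

$$[h(\cdot,\omega)]\le C_1\quad\text{for all }\omega.\tag{9}$$

*The thinned oracle* is defined for every $d$. Let $\vartheta_j$ be the function $\vartheta$ for $a=a_j$, composed with $\iota_{j-1}$. At $x$, the oracle draws independent Bernoulli variables $Z_j$ with means $p_j(x)=p^2\vartheta_j(x)^2\mathbb 1\{x\in\mathcal B_{j-1}\}$. It returns

$$\hat H=\operatorname{Hess}\ell+\sum_{j:\,p_j>0}\frac{Z_j}{p_j}\operatorname{Hess}\phi_j,$$

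which has mean $\operatorname{Hess}h_{\mathbf a}$.

If $x\in\mathcal B_j$, the corresponding $\alpha$ is at least $1/2$, so $\vartheta_j(x)=1$. At most one other index has $p_j>0$, and Lemma B.1(3) covers it. Together with Lemma B.2(2), this gives

$$\mathbb E\|\hat H\|^2\le2+2\Big(\sum_j\|\operatorname{Hess}\phi_j\|\Big)^2+2\sum_{j:\,p_j>0}\frac{\|\operatorname{Hess}\phi_j\|^2}{p_j}\le\frac{C_2^2}{p^2}\tag{10}$$

for an absolute constant $C_2$.

**Lemma B.3.** *There is an absolute $c_0>0$ with the following property. Let $M=\lfloor c_0/p^2\rfloor$ for the sign oracle, and $M=\lfloor c_0\log^2d/p^2\rfloor$ for the thinned oracle. Suppose that $M\ge1$, $T\ge50$, and $\mathbf a$ is uniform. An algorithm making $N\le MT/20$ calls outputs a point of $\mathcal B_T$ with probability at most $1/4$.*

*Proof.* Append $2M$ calls at the output point. Let $n_i(k)$ count the first $k$ calls that lie in $\mathcal B_i$. Let $k_j$ be the first time at which $n_j=2M$, or the end of the run if there is no such time.

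Fix $j\le T-5$. We *truncate* the sign oracle by making all signs beyond level $j$ fair. We truncate the thinned oracle by setting $Z_i=0$ for $i>j$. Let $\mathbb P$ and $\mathbb P_j$ be the joint laws of $\mathbf a$ and the transcript up to time $k_j$, under the true and the truncated oracle respectively.

Under $\mathbb P_j$, the vectors $a_{j+1},\dots,a_T$ are independent of $a_1,\dots,a_j$ and the stopped transcript. Lemma B.2(3) therefore gives

$$\mathbb E_j\,n_i(k_j)\le2M\,2^{j-i}\quad(i\ge j),\qquad\sum_{i\ge j}\mathbb E_j\,n_i(k_j)\le4M.\tag{11}$$

We claim that $\mathbb P$ and $\mathbb P_j$ are within $1/16$ in total variation when $c_0$ is small.

- *Sign oracle.* The only signs whose laws differ are $\omega_{(a_1,\dots,a_{i+1})}$ with $i\ge j$. Such a sign is revealed only by a call in $\mathcal B_i$. On its first reveal it contributes $-\frac12\log(1-p^2)\le p^2$ to the relative entropy, and afterwards nothing. The chain rule and (11) give $\mathrm{KL}(\mathbb P_j\|\mathbb P)\le4Mp^2\le4c_0$. Pinsker's inequality proves the claim.
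- *Thinned oracle.* Couple the two runs until some $Z_i$ with $i>j$ equals $1$. By Lemma B.1(3), for fixed $x$,
$$\mathbb E[p_{i+1}(x)\mid a_1,\dots,a_i]\le Cp^2\,\mathbb 1\{x\in\mathcal B_i\}/\log^2d.$$
By (11), the runs separate by time $k_j$ with probability at most $4CMp^2/\log^2d\le4Cc_0$.

Call $j$ *bad* if $n_{j+5}(k_j)\ge M$. By (11) and Markov's inequality, this has probability at most $1/16$ under $\mathbb P_j$. It therefore has probability at most $1/8$ in the true run.

Let $S=\lfloor T/5\rfloor$. By Markov's inequality again, with probability at least $3/4$ fewer than $S/2$ of the indices $0,5,\dots,5(S-1)$ are bad. Suppose this happens and the output lies in $\mathcal B_T$. Then every counter reaches $2M$, and $k_0\le k_5\le\dots\le k_{5S}$. Each index that is not bad has $k_{j+5}-k_j>M$. Hence

$$N+2M\ge MS/2\ge M(T-4)/10.$$

This contradicts $N\le MT/20$ and $T\ge50$. ∎

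**Many hyperbolic planes in one SPD manifold.** Let $m\le d/2$. Split the indices into $m$ blocks of size two, followed by a remainder. Let $G_i(X)$ be the $i$-th pivot in the block Cholesky factorization of $X$, and put $\pi_i=G_i/\sqrt{\det G_i}\in\mathcal S_1^2$.

**Lemma B.4.** *Let $h_1,\dots,h_m\in C^2(\mathcal S_1^2)$ and $F=\sum_ih_i\circ\pi_i$. On $\mathcal S_{++}^d$ and on $\mathcal S_1^d$,*

$$\|\operatorname{grad}F(X)\|^2=\sum_i\|\operatorname{grad}h_i(\pi_iX)\|^2,\qquad\|\operatorname{Hess}F(X)\|\le\max_i\,[h_i]_{\pi_iX}.$$

*Proof.* Invertible lower triangular matrices $g$ act transitively by the isometries $X\mapsto gXg^\top$, with $\det g=1$ in the case of $\mathcal S_1^d$. They send $G_i$ to $g_{ii}G_ig_{ii}^\top$, which moves $\pi_i$ by an isometry. So we may assume $X=I$.

Along the geodesic $e^{tV}$, the Schur complement formula gives

$$\log G_i=tV_{ii}+\tfrac{t^2}2W_i+o(t^2),\qquad W_i=\sum_{j>i}V_{ij}V_{ji}-\sum_{j<i}V_{ij}V_{ji}.$$

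The traceless part $(\cdot)^\circ$ of $\log G_i$ is $\log\pi_i$, which is a normal coordinate on $\mathcal S_1^2$. Hence $\operatorname{grad}F$ is block diagonal with blocks $\operatorname{grad}h_i$, and

$$\operatorname{Hess}F[V,V]=\sum_i\Big(\operatorname{Hess}h_i[V_{ii}^\circ,V_{ii}^\circ]+\langle\operatorname{grad}h_i,W_i^\circ\rangle\Big).$$

Since $\|W_i\|_F\le\sum_{j\ne i}\|V_{ij}\|_F^2$, the absolute value of this sum is at most $\max_i[h_i]\,\|V\|_F^2$. ∎

## B.2. The Proofs in Sections 4 and 5

### B.2.1. The proof of Theorem 4.2

Suppose first that no nonconstant affine function exists. Fix $x$ and write $g=\operatorname{grad}h(x)$. For each closed polygon at $x$, (4) expresses $(\Gamma^{-1}-I)g$ through differences. We also have

$$0=h(y_m)-h(y_0)=\sum_i\int_0^1\big\langle\operatorname{grad}h(y_i)+D_h(y_i,t\xi_i),\,\xi_i\big\rangle\,dt.$$

Substitute $E_i^{-1}\operatorname{grad}h(y_i)=g+\sum_{j<i}E_j^{-1}D_h(y_j,\xi_j)$. This expresses $\langle g,\sum_iE_i^{-1}\xi_i\rangle$ through differences, again with finite weight.

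Suppose some $g\ne0$ is annihilated by both linear maps for every polygon. By the first condition, transporting $g$ along broken geodesics defines a vector field independent of the path. This field is smooth in normal coordinates and parallel along every geodesic. By the second condition, its integral around every polygon at $x$ is zero. It is therefore the gradient of a nonconstant affine function, a contradiction.

So the common kernel is zero. By finite dimensionality, finitely many polygons already have zero common kernel. A left inverse of the stacked maps gives a rule of finite weight at $x$, and homogeneity gives one at every point.

Conversely, let $\varphi$ be affine and nonconstant. Then $D_\varphi=0$ while $\operatorname{grad}\varphi\ne0$, so no rule exists. Normalize so that $\varphi(x_0)=0$ and $\|\operatorname{grad}\varphi\|=1$. The functions

$$f_\pm=\tfrac L2\big(\varphi\pm\sqrt{2\Delta/L}\big)^2$$

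satisfy Assumption 2.2 and have identical Hessians and differences. At every point, their gradient norms sum to at least $2\sqrt{2L\Delta}$. Even with exact oracles, an algorithm therefore fails on one of them when $\varepsilon<\sqrt{2L\Delta}$. ∎

### B.2.2. The proof of Theorem 5.1 and Corollary 5.2

Write $g_k=\operatorname{grad}f(x_k)$, $e_k=v_k-g_k$ and $P_k=P_{x_k,\xi_k}$. From (3),

$$e_{k+1}=(1-\beta)P_k\big(e_k+w(x_k,\xi_k)-D_f(x_k,\xi_k)\big)+\beta\big(u(x_{k+1})-g_{k+1}\big).$$

Let $\bar e_0$ be the bias of $u$ at $x_0$. Let $\bar e_{k+1}$ be $(1-\beta)P_k\bar e_k$ plus $\beta$ times the bias at $x_{k+1}$. Then $\|\bar e_k\|\le B$ for all $k$.

The remainder $e_k'=e_k-\bar e_k$ is driven by two conditionally independent centered noises. So $\mathbb E\|e_0'\|^2\le\varsigma^2/b$ and

$$\mathbb E\|e'_{k+1}\|^2\le(1-\beta)\mathbb E\|e'_k\|^2+L^2\eta^2\mathbb E\|v_k\|^2+\beta^2\varsigma^2.$$

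Sum over $k<K$, and use $\|e_k\|^2\le2\|e_k'\|^2+2B^2$ and $L^2\eta^2=\beta/4$:

$$\sum_{k<K}\mathbb E\|e_k\|^2\le\frac{2\varsigma^2}{b\beta}+\frac12\sum_{k<K}\mathbb E\|v_k\|^2+2K\beta\varsigma^2+2KB^2.$$

Smoothness and $L\eta\le1/2$ give

$$\|g_k\|^2+\tfrac12\|v_k\|^2-\|e_k\|^2\le\tfrac2\eta\big(f(x_k)-f(x_{k+1})\big).$$

Summing this in expectation and adding the previous display proves the theorem.

For the corollary, take

$$\beta=\frac{\varepsilon^2}{8\varsigma^2},\qquad b=\lceil1/\beta\rceil,\qquad K=\Big\lceil\frac{8\Delta}{\eta\varepsilon^2}+\frac1\beta\Big\rceil.$$

Each of the first three terms in Theorem 5.1 is then at most $\varepsilon^2/4$. The number of calls is $\mathcal O(\varsigma^2\varepsilon^{-2}+\Delta L\varsigma\varepsilon^{-3})$.

The moving anchor has $B=0$ and $\varsigma=\rho L$. The sampled anchor has $B=0$ and, by (6), $\varsigma=\min\{\sigma,\rho L\}$.

If $\operatorname{diam}\mathcal M<\rho$, use the fixed anchor and condition on $\tilde g$. Then $\varsigma=L\operatorname{diam}\mathcal M$ and $B=\|\tilde g-g_0\|$, with $\mathbb EB^2\le\varepsilon^2/8$. Computing $\tilde g$ adds $\mathcal O(\rho^2L^2\varepsilon^{-2})$ calls. ∎

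### B.2.3. The proof of Theorem 5.3 and Corollary 5.4

The upper bounds follow from Lemma 4.3 and Corollary 5.2. The assumption on $\Delta$ absorbs the $\varepsilon^{-2}$ term.

For the lower bound, take $x_0=I$ and $m=\min\{\lfloor d/2\rfloor,\lfloor\sigma^2/L^2\rfloor\}$. Then $\bar\sigma/2\le L\sqrt m\le\bar\sigma$. Identify $\mathcal S_1^2$ with $\mathbb H^2$ so that $I$ corresponds to $o$. Doubling the metric divides gradient norms by $\sqrt2$ and Hessian norms by $2$.

Take $m$ independent sign oracles, with independent uniform hidden strings, and set

$$f(X,\omega)=\frac L{C_1}\sum_{i=1}^mh^{(i)}\big(\pi_iX,\omega^{(i)}\big),\qquad p=\frac{4C_1\varepsilon}{L\sqrt m}.$$

By (9) and Lemma B.4, every sample has Hessian norm at most $L$ and gradient norm at most $L\sqrt m\le\bar\sigma$. The objective is

$$f=\frac{4\varepsilon}{\sqrt m}\sum_{i=1}^mh_{\mathbf a^{(i)}}\circ\pi_i.$$

By Lemma B.2(1), its gap is at most $C_3\varepsilon\sqrt m\,T$ for an absolute $C_3$. Choose $T=\lfloor\Delta/(C_3\varepsilon\sqrt m)\rfloor$. The hypotheses ensure $p\le1/2$, $M\ge1$ and $T\ge50$.

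Consider an algorithm making at most $MT/20$ calls, with output $\hat X$. For each $i$, simulating the other copies turns it into an algorithm for the $i$-th sign oracle. Let $Y$ be the number of indices $i$ with $\pi_i\hat X\notin\mathcal B_T^{(i)}$. Lemma B.3 gives $\mathbb EY\ge3m/4$. By Lemmas B.2(1) and B.4, and $\sqrt Y\ge Y/\sqrt m$,

$$\mathbb E\|\operatorname{grad}f(\hat X)\|\ge\frac{4\varepsilon}{\sqrt m}\cdot\frac{\mathbb E\sqrt Y}{2\sqrt2}\ge\frac{3\sqrt2}4\,\varepsilon>\varepsilon.$$

So some choice of the hidden strings defeats the algorithm. Since $MT=\Omega(\sqrt m\,\Delta L^2\varepsilon^{-3})$, the theorem follows.

For the corollary take $\sigma=\infty$. The sample Hessians form a Hessian oracle, and (2) transfers the bound to $N_{\rm D}$. ∎

### B.2.4. The proof of Theorem 5.6

The upper bound again follows from Lemma 4.3 and Corollary 5.2.

For the lower bound, take $x_0=o$ and $f=3\varepsilon h_{\mathbf a}$. Use the thinned oracle multiplied by $3\varepsilon$, with $p=3C_2\varepsilon/L$. By (10), this is a valid Hessian oracle, and Jensen's inequality gives $\|\operatorname{Hess}f\|\le L$. By Lemma B.2(1), the gap is at most $\Delta$ for some $T=\Theta(\Delta/(\varepsilon\log d))$. The hypotheses ensure $p\le1/2$, $M\ge1$ and $T\ge50$.

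After at most $MT/20$ calls, Lemma B.3 shows that the expected gradient norm at the output is at least $3\varepsilon\cdot\frac12\cdot\frac34>\varepsilon$. Finally, $MT=\Omega(\Delta L^2\varepsilon^{-3}\log d)$. ∎

### B.2.5. The proof of Theorem 5.8 and Corollary 5.9

**Grassmann manifold.** Let $J$ be a uniformly random symmetric orthogonal matrix whose trace is $0$ or $1$, according to the parity of $d$. Take

$$f(U)=\mu\operatorname{tr}(U^\top JU),\qquad\mu=3\varepsilon/\sqrt r.$$

Its Hessian norm is at most $4\mu$, and its gap is at most $2\mu r\le\Delta$. With $W$ as in Appendix A.2, $\|\operatorname{grad}f(U)\|=2\mu\|W^\top JU\|_F$.

The traceless part of $J$ has squared norm at least $d-1/d$, and its covariance is isotropic on traceless symmetric matrices. So for fixed $U$,

$$\mathbb E\|W^\top JU\|_F^2\ge r(d-r)\,\frac{d-1/d}{(d-1)(d+2)}\ge\frac{3r}8.$$

Since $\|W^\top JU\|_F\le\sqrt r$, it follows that $\mathbb E\|\operatorname{grad}f(U)\|\ge9\varepsilon/4$.

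Let the oracle return $\operatorname{Hess}f/p$ with probability $p=16\mu^2/L^2\le1$, and zero otherwise. With at most $1/(2p)=rL^2/(288\varepsilon^2)$ calls, all of its coins fail with probability at least $1/2$. On that event the output is independent of $J$. The expected gradient norm is thus at least $9\varepsilon/8$.

**Sphere.** Take $f(x)=\langle a,x\rangle$ with $a\sim N(0,\mu^2I_{d+1})$ and $\mu=6\varepsilon/\sqrt d$. Then $\operatorname{Hess}f=-\langle a,x\rangle I$. Let the oracle return $-(\langle a,x\rangle+Z)I$ with fresh $Z\sim N(0,L^2/2)$. The instance is admissible whenever $\|a\|\le60\varepsilon$.

After $N\le dL^2/(2\mu^2)=d^2L^2/(72\varepsilon^2)$ adaptive calls, the posterior of $a$ is Gaussian, with

$$\Sigma^{-1}=\mu^{-2}I+2L^{-2}\sum_kx_kx_k^\top,\qquad\operatorname{tr}\Sigma^{-1}\le3d/\mu^2.$$

The gradient at the output $\hat x$ is the projection of $a$ onto $\hat x^\perp$. In an orthonormal basis of $\hat x^\perp$, its posterior second moment is at least

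$$\sum_{i=1}^d\Sigma_{ii}\ge\sum_{i=1}^d\frac1{(\Sigma^{-1})_{ii}}\ge\frac{d^2}{\operatorname{tr}\Sigma^{-1}}\ge12\varepsilon^2.$$

Every Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Hölder's inequality then gives $\mathbb E\|Y\|\ge(\mathbb E\|Y\|^2/3)^{1/2}$. So the expected gradient norm is at least $2\varepsilon$.

The event $\|a\|>60\varepsilon$ contributes at most $\mathbb E\|a\|^2/(60\varepsilon)\le0.9\varepsilon$ to this expectation. Hence some admissible $a$ defeats the algorithm.

**Anchor radii.** Let $\rho_*$ be $\sqrt d$, $\log d$, $\sqrt r$ or $d$, as in Table 1, and suppose rules of weight $\rho$ exist. Take $\varepsilon$ small and $\Delta=C\varepsilon\rho_*$. The lower bounds and (2) give $N_{\rm D}=\Omega(\rho_*^2L^2\varepsilon^{-2})$. Corollary 5.2 gives $N_{\rm D}=\mathcal O((\rho^2+\rho\rho_*)L^2\varepsilon^{-2})$. Hence $\rho=\Omega(\rho_*)$. ∎
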